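\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Finite-Horizon Lyapunov Functions and a Short Proof
that SOS Inner Approximations Converge to the Maximal Region of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Jones and Peet states that, for a locally exponentially stable
polynomial Ordinary Differential Equation (ODE) with bounded region of
attraction, a certain sequence of Sum-of-Squares (SOS) problems yields inner
approximations that converge to this region in volume. We give a short proof.
Stopping the integral in Zubov's converse Lyapunov function at a finite time
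gives a smooth function which, after a small explicit perturbation, satisfies
the required differential inequality with a quadratic margin. This replaces the
Lipschitz estimates, mollification, partition of unity and weighted
approximation of the original argument. Apart from basic ODE and measure theory,
we use only the theorems of Weierstrass and Putinar. The proof also removes the
lower bounds on the two parameters of the SOS problem, and supplies a step at
the equilibrium that is missing from the original.
\end{abstract}

\section{Introduction}
The maximal Region of Attraction (ROA) of an ODE $\dot x(t)=f(x(t))$ with
$f(0)=0$ consists of all initial states whose solutions converge to the origin.
Writing $\phi_f$ for the solution map, it is the set
\[
ROA_f:=\{x\in\R^n:\lim_{t\to\infty}\phi_f(x,t)=0\}.
\]
This set can rarely be found exactly, so one looks for computable subsets that
exhaust it.

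Zubov~\cite{zubov} described $ROA_f$ as a sublevel set of a bounded Lyapunov
function. Jones and Peet~\cite{JP} work with the version
\begin{equation}\label{eq:W}
W(x):=1-\exp\Big(-\lambda\int_0^\infty|\phi_f(x,t)|^{2\beta}dt\Big),
\end{equation}
and propose a sequence of SOS problems whose solutions $P_d$ bound $W$ from
above. Their main result~\cite[Thm.~1]{JP} states that, for large enough
$\lambda$ and $\beta$, the sets $\{P_d<1\}$ converge to $ROA_f$ in volume.
Convergence in volume had been shown for finite-time regions of attraction
in~\cite{HK,KHJ}. For infinite time it had been shown by Xue et al.~\cite{xue},
for a different SOS problem that takes a known region of attraction as input.

The difficulty is to produce feasible polynomials close to $W$, which need not
be differentiable. In~\cite{JP}, $W$ is first shown to be globally Lipschitz;
this is why $\lambda$ and $\beta$ must be large. Rademacher's theorem then gives
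a partial differential equation almost everywhere. Next, $W$ is mollified at
infinitely many scales, the results are joined by a partition of unity, and a
weighted approximation theorem~\cite{peet,leth} is applied. Finally, Putinar's
Positivstellensatz is invoked. This last step needs a further argument.
Putinar's theorem requires strict positivity, but both sides of the strict
differential inequality asserted in~\cite[Thm.~3]{JP} vanish at the origin. We
are not aware of a later proof of the theorem.

The goal of this paper is to prove the theorem without using any regularity of
$W$, not even its continuity. We perturb the integrand in Eqn.~\eqref{eq:W} by a
small quadratic term and integrate only up to a finite time $T$. The resulting
function is smooth because the flow is smooth. Differentiating it along the flow
produces a single error term, which is small for large $T$: a trajectory either
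has come very near the origin, or has accumulated a large integral. The zero at
the origin is then handled by one algebraic identity.

The ingredients have precedents. Finite-horizon integrals are the textbook
source of converse Lyapunov functions under exponential
stability~\cite[Thm.~4.14]{khalil}, and were used for SOS Lyapunov functions
in~\cite{PP}. Our truncated function is the Zubov--Koopman semigroup of Meng,
Zhou and Liu~\cite{MZL} applied to the constant $1$; they use that semigroup to
learn $1-W$ from data. Passing from a strictly feasible smooth function to an
SOS certificate through Weierstrass and Putinar is standard~\cite{HK}, and
polynomial approximation with quadratic error at the origin appears
in~\cite{peet}. Lemma~\ref{lem:sos} is a special case of results of
Scheiderer~\cite{scheiderer} and Marshall~\cite{marshall}, which we prove
directly. Prop.~\ref{prop:comp} is the comparison argument
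of~\cite[Prop.~3]{JP}, proved again here. Our contribution is the estimate in
Prop.~\ref{prop:trunc} and the short route to the theorem that it opens.

Sections~\ref{sec:not}--\ref{sec:prob} fix the notation, the hypotheses and the
SOS problem. Section~\ref{sec:trunc} constructs the finite-horizon function, and
Section~\ref{sec:comp} shows that feasible polynomials lie above $W$. The
theorem is proved in Section~\ref{sec:main}, followed by examples in
Section~\ref{sec:ex} and a conclusion in Section~\ref{sec:concl}. The appendices
contain the algebraic lemma and the two quoted theorems.

\section{Notation}\label{sec:not}
\subsection{Set Notation}
We write $|x|$ for the Euclidean norm and $B_r:=\{x\in\R^n:|x|<r\}$. Lebesgue
measure is denoted by $\mu$, and the volume metric by
$D_V(A,B):=\mu((A\setminus B)\cup(B\setminus A))$. For a radius $R>0$, fixed
throughout, we set
\[
g(x):=R^2-|x|^2,\qquad \Omega:=\{x\in\R^n:g(x)\ge0\}.
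\]

\subsection{Polynomial Notation}
The real polynomials on $\R^n$ are denoted by $\mathcal P$, and the finite sums
of their squares by $\Sigma$. The subsets of degree at most $d$ are
$\mathcal P_d$ and $\Sigma_d$.

\section{Solution Maps and the Region of Attraction}\label{sec:ode}
Let $f$ be a polynomial vector field with $f(0)=0$, and consider
\begin{equation}\label{eq:ode}
\dot x(t)=f(x(t)).
\end{equation}
The following is assumed for the rest of the paper.

\begin{assum}\label{as}
We have $ROA_f\subseteq B_R$, and there are $\eta,\delta,M>0$ such that
\begin{equation}\label{eq:exp}
|\phi_f(x,t)|\le Me^{-\delta t}|x|\quad\text{for }x\in B_\eta,\ t\ge0.
\end{equation}
\end{assum}

Solutions outside $ROA_f$ may blow up. We therefore fix a smooth function $\chi$
that equals $1$ on $\Omega$ and has support in $B_{2R}$, and let $\phi_t(x)$ be
the flow of $\chi f$. This flow exists for all time, is smooth in $(t,x)$, and
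leaves $B_{2R}$ invariant. Its trajectories solve the ODE~\eqref{eq:ode} while
they are in $\Omega$. Since $ROA_f\subseteq\Omega$ is forward invariant,
$\phi_t(x)=\phi_f(x,t)$ for all $x\in ROA_f$ and $t\ge0$.

\begin{lem}\label{lem:enter}
If $x\in\Omega$ and $\phi_t(x)\in B_\eta$ for some $t\ge0$, then $x\in ROA_f$.
\end{lem}
\begin{proof}
Note that $B_\eta\subseteq ROA_f\subseteq B_R$. Suppose the trajectory meets
$\partial\Omega$ during $[0,t]$. From the last such time until $t$ it lies in
$\Omega$, and so solves the ODE~\eqref{eq:ode}. This puts a point of
$\partial\Omega$ in $ROA_f$, which is impossible. Hence the trajectory stays in
$\Omega$ during $[0,t]$, and $\phi_f(x,t)=\phi_t(x)\in B_\eta$.
\end{proof}

\section{The SOS Problem for Approximating the ROA}\label{sec:prob}
Fix $\lambda>0$, an integer $\beta\ge1$ and a measurable set
$\Lambda\subseteq\Omega$. Define
\[
h(x):=\lambda|x|^{2\beta},\qquad Lu:=\nabla u^Tf-hu.
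\]
The $d$-degree SOS problem of~\cite{JP} is
\begin{align}\label{opt}
&P_d\in\arg\min_{J\in\mathcal P_d}\int_\Lambda J(x)\,dx
\quad\text{such that}\\ \nonumber
&L(1-J)=k_1+sg,\quad J-1=k_2+pg,\quad J(0)\ge0,\\ \nonumber
&k_1,k_2,s\in\Sigma_d,\quad p\in\mathcal P_d.
\end{align}
Here $L(1-J)=-\nabla J^Tf-\lambda(1-J)|x|^{2\beta}$. It is convenient to work
with $1-J$ and $1-W$ in place of $J$ and $W$.

\section{A Finite Horizon Gives a Smooth Converse Lyapunov Function}
\label{sec:trunc}
\subsection{The Infinite-Horizon Function Characterizes the ROA}
For $\eps\ge0$ let $h_\eps(x):=h(x)+\eps|x|^2$. For $x\in\Omega$ let
\[
U_\eps(x):=\exp\Big(-\int_0^\infty h_\eps(\phi_t(x))\,dt\Big)\in[0,1],
\]
where $e^{-\infty}=0$. Each $U_\eps$ is measurable, being a pointwise limit of
continuous functions. Put $U:=U_0$ and $W:=1-U$.

If $x\in ROA_f$, then $\phi_t(x)$ enters $B_\eta$ and afterwards decays
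exponentially, so $h(\phi_t(x))$ and $|\phi_t(x)|^2$ are integrable in $t$. If
$x\notin ROA_f$, then $|\phi_t(x)|\ge\eta$ for all $t\ge0$ by
Lemma~\ref{lem:enter}, so $U_\eps(x)=0$ for every $\eps\ge0$. Therefore
\begin{align}
&ROA_f=\{x\in\Omega:U(x)>0\},\label{eq:char}\\
&\lim_{\eps\to0}U_\eps(x)=U(x)\quad\text{for all }x\in\Omega.\label{eq:lim}
\end{align}
In particular, $W$ is given by Eqn.~\eqref{eq:W} on $ROA_f$ and equals $1$
elsewhere in $\Omega$, as in~\cite{JP}.

\subsection{Its Truncation Satisfies the Inequality with a Margin}
\begin{prop}\label{prop:trunc}
For every $\eps>0$ there are $v\in C^\infty(\R^n)$ and $c>0$ such that
\begin{align}
&Lv\ge c|x|^2\ \text{ and }\ v\ge U_\eps-\eps\ \text{ on }\Omega,
\label{eq:v1}\\
&v<0\text{ on }\partial\Omega,\quad v(0)<1,\quad\nabla v(0)=0.\label{eq:v2}
\end{align}
\end{prop}
\begin{proof}
For $T>0$, to be chosen large, set
\[
w(x):=\exp\Big(-\int_0^T h_\eps(\phi_t(x))\,dt\Big),\qquad v:=w-\eps.
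\]
Then $w$ is smooth, $0<w\le1=w(0)$, and $w\ge U_\eps$ on $\Omega$. Hence
$v\ge U_\eps-\eps$, $v(0)<1$ and $\nabla v(0)=0$.

Replacing $x$ by $\phi_\tau(x)$ shifts the interval of integration to
$[\tau,\tau+T]$. Differentiating at $\tau=0$ gives
$\nabla w^Tf=(h_\eps-h_\eps\circ\phi_T)w$ on $\Omega$, that is,
\begin{equation}\label{eq:Lv}
Lv=\eps\big(|x|^2w+h\big)-(h_\eps\circ\phi_T)\,w.
\end{equation}
We claim that, for large $T$,
\begin{equation}\label{eq:err}
(h_\eps\circ\phi_T)\,w\le\tfrac{\eps}{2}\big(|x|^2w+h\big)
\quad\text{on }\Omega.
\end{equation}
Take $C>0$ with $h_\eps(y)\le C|y|^2$ on $B_{2R}$, and let $x\in\Omega$.

\textbf{Case 1: $\phi_t(x)\in B_\eta$ for some $t\in[0,T/2]$.}
Choosing $t=0$ when $x\in B_\eta$, we have $|\phi_t(x)|\le|x|$ whether or not
$x\in B_\eta$. Eqn.~\eqref{eq:exp} then gives
$|\phi_T(x)|\le Me^{-\delta T/2}|x|$. So, for large $T$,
\[
h_\eps(\phi_T(x))\le CM^2e^{-\delta T}|x|^2\le\tfrac{\eps}{2}|x|^2.
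\]

\textbf{Case 2: $|\phi_t(x)|\ge\eta$ for all $t\in[0,T/2]$.}
Now $|x|\ge\eta$ and $w(x)\le e^{-\eps\eta^2T/2}$. So, for large $T$, we have
$w(x)<\eps$ and
\[
h_\eps(\phi_T(x))w(x)\le4CR^2e^{-\eps\eta^2T/2}
\le\tfrac{\eps}{2}\lambda\eta^{2\beta}\le\tfrac{\eps}{2}h(x).
\]

The conditions on $T$ do not depend on $x$, which proves Eqn.~\eqref{eq:err}.
Eqns~\eqref{eq:Lv} and~\eqref{eq:err} give $Lv\ge c|x|^2$ with
$c:=\frac{\eps}{2}\min_\Omega w>0$. Finally, by Lemma~\ref{lem:enter} every
$x\in\partial\Omega$ falls under Case~2, where $v(x)<0$.
\end{proof}

\section{Feasible Polynomials Lie Above the Converse Lyapunov Function}
\label{sec:comp}
\begin{prop}\label{prop:comp}
If $J$ is feasible for Problem~\eqref{opt}, then $J\ge W$ on $\Omega$.
\end{prop}
\begin{proof}
Let $u:=1-J$. The constraints give $Lu\ge0$ on $\Omega$, $u\le0$ on
$\partial\Omega$, and $u(0)\le1$. We must show that $u(x)\le U(x)$, and may
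assume $u(x)>0$. Consider
\[
y(t):=u(\phi_t(x))\exp\Big(-\int_0^t h(\phi_\tau(x))\,d\tau\Big).
\]
While the trajectory is in $\Omega$, $\dot y(t)$ is a positive multiple of
$(Lu)(\phi_t(x))$, so $y(t)\ge u(x)>0$. The trajectory therefore never reaches
$\partial\Omega$, and $y(t)\ge u(x)$ for all $t\ge0$. If $x\notin ROA_f$, then
$y(t)\to0$, because $u$ is bounded on $\Omega$ and $U(x)=0$. This is a
contradiction. Hence $x\in ROA_f$ and
\[
u(x)\le\lim_{t\to\infty}y(t)=u(0)U(x)\le U(x).\qedhere
\]
\end{proof}

\section{The SOS Approximations Converge to the ROA}\label{sec:main}
\begin{thm}\label{thm:main}
Suppose Assumption~\ref{as} holds. Let $\lambda>0$, let $\beta\ge1$ be an
integer, and let $\Lambda\subseteq\Omega$ be measurable. For $d\in\N$ let $P_d$
be any solution of Problem~\eqref{opt}, and put
$X_d:=\{x\in\Lambda:P_d(x)<1\}$. Then $X_d\subseteq ROA_f$ for every $d$, and
\begin{align}
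&\lim_{d\to\infty}\|P_d-W\|_{L^1(\Lambda)}=0,\label{eq:L1}\\
&\lim_{d\to\infty}D_V(ROA_f\cap\Lambda,\,X_d)=0.\label{eq:vol}
\end{align}
In particular, $D_V(ROA_f,X_d)\to0$ when $ROA_f\subseteq\Lambda$.
\end{thm}
\begin{proof}
By Prop.~\ref{prop:comp} we have $P_d\ge W$ on $\Omega$, so
$X_d\subseteq ROA_f$ by Eqn.~\eqref{eq:char}.

We first construct a feasible polynomial. Let $\eps>0$, and take $v$ and $c$
from Prop.~\ref{prop:trunc}. By Theorem~\ref{thm:weier} there are polynomials
$u_j\to v$ in $C^2(\Omega)$. Since $\nabla u_j(0)\to\nabla v(0)=0$, we may
subtract $\nabla u_j(0)^Tx$ from $u_j$ and assume $\nabla u_j(0)=0$. By the mean
value inequality, there are numbers $\gamma_j\to0$ with
\[
|u_j-v|\le\gamma_j,\qquad|\nabla(u_j-v)|\le\gamma_j|x|\quad\text{on }\Omega.
\]
Choose $K$ with $|f(x)|\le K|x|$ and $h(x)\le K|x|^2$ on $\Omega$. Then
$|Lu_j-Lv|\le2K\gamma_j|x|^2$ on $\Omega$. By Eqns~\eqref{eq:v1}
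and~\eqref{eq:v2}, for large $j$ the polynomial $u:=u_j$ satisfies
\begin{align*}
&Lu\ge\tfrac c2|x|^2\ \text{ and }\ u\ge U_\eps-2\eps\ \text{ on }\Omega,\\
&u<0\text{ on }\partial\Omega,\qquad u(0)<1.
\end{align*}
Also $(Lu)(0)=0$, since $f(0)=0$ and $h(0)=0$. Lemma~\ref{lem:sos} gives
$Lu=k_1+sg$ with $k_1,s\in\Sigma$. Theorem~\ref{thm:put}, applied to
$\partial\Omega=\{g\ge0,\,-g\ge0\}$, gives $-u=k_2+pg$ with $k_2\in\Sigma$ and
$p\in\mathcal P$. Thus $J:=1-u$ is feasible for all large $d$.

We next show Eqn.~\eqref{eq:L1}. For all large $d$, optimality of $P_d$ and the
inequality $P_d\ge W$ give
\[
\|P_d-W\|_{L^1(\Lambda)}\le\int_\Lambda(J-W)\,dx
\le\int_\Lambda(U-U_\eps+2\eps)\,dx.
\]
The right side tends to $0$ as $\eps\to0$, by Eqn.~\eqref{eq:lim} and dominated
convergence.

Finally we show Eqn.~\eqref{eq:vol}. The distance in question is the measure of
$Y_d:=(ROA_f\cap\Lambda)\setminus X_d$. On $Y_d$ we have $P_d-W\ge U>0$. Hence,
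for any $a>0$, Markov's inequality gives
\[
\mu(Y_d)\le\mu(\{0<U<a\})+\tfrac1a\|P_d-W\|_{L^1(\Lambda)}.
\]
Let $d\to\infty$ and then $a\to0$. The sets $\{0<U<a\}\subseteq\Omega$ decrease
to the empty set, so $\mu(Y_d)\to0$.
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Thm.~1]{JP}. That result assumes in
addition that $\lambda>\theta\eta^{-2\beta}$ and
$\beta>\frac{\theta}{2\delta}+\frac12$, where $\theta$ bounds $f$ and its
partial derivatives up to order two on $B_R$.

Attainment of the minimum in Problem~\eqref{opt} is not essential. The problem
is feasible (take $J=1$) and is bounded below by Prop.~\ref{prop:comp}. The
proof applies to any feasible $P_d$ whose cost exceeds the infimum by an amount
that tends to zero.

\section{Examples}\label{sec:ex}
Two examples show what is gained by dropping the bounds on $\lambda$ and
$\beta$.

\begin{ex}
Let $f(x)=-x+x^3$, a system also used in~\cite{MZL}, and take $\beta=1$ and
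$R\ge1$. Then $ROA_f=(-1,1)$, and on this interval
\[
W(x)=1-\exp\Big(-\lambda\int_0^{|x|}\frac{z\,dz}{1-z^2}\Big)
=1-(1-x^2)^{\lambda/2}.
\]
For $\lambda<2$ this function is not Lipschitz, yet Theorem~\ref{thm:main}
applies.
\end{ex}

\begin{ex}
The Van der Pol computation in~\cite{JP} concerns
$f(x)=(-x_2,\;x_1-x_2(1-x_1^2))$, with $R\approx3.36$, $\lambda=0.05$ and
$\beta=2$. The eigenvalues of the linearization have real part $-1/2$, so
$\delta\le1/2$. Also $\theta>|f(0,3)|>4$. The original theorem would therefore
require $\beta\ge5$. Theorem~\ref{thm:main} covers the parameters actually used,
provided $ROA_f\subseteq B_R$, as the simulation in~\cite{JP} indicates.
\end{ex}

\section{Conclusion}\label{sec:concl}
The convergence theorem of Jones and Peet follows from an explicit
finite-horizon function, a comparison along trajectories, and an elementary
reduction to Putinar's theorem. No regularity of Zubov's function is needed, and
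the result holds for every $\lambda>0$ and every integer $\beta\ge1$. We have
not estimated the rate of convergence in $d$.

\section{Appendix A: SOS Certificates with a Zero at the Origin}
We subtract a sum of squares from the given polynomial so that what remains is
$|x|^2$ times a strictly positive polynomial. The idea of extending a local
certificate to a global one comes from~\cite{scheiderer,marshall}, but no result
of those papers is used.

\begin{lem}\label{lem:sos}
Suppose $q\in\mathcal P$ satisfies $q(0)=0$ and $q\ge c|x|^2$ on $\Omega$, where
$c>0$. Then $q=k+sg$ for some $k,s\in\Sigma$.
\end{lem}
\begin{proof}
After scaling $q$ we may take $c=2$. The origin is a local minimum of $q$, so
$q$ has no terms of degree less than two. Write
\[
q=q_2+2x^TE(x)x,
\]
where $q_2$ is a quadratic form and $E$ is a polynomial matrix with $E(0)=0$.
Since $q_2(x)=\lim_{t\to0}q(tx)/t^2\ge2|x|^2$, the quadratic form $q_2-2|x|^2$
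lies in $\Sigma$. Put $b:=\sum_{i,j}E_{ij}^2$. Lagrange's identity gives
\[
b|x|^2-|Ex|^2=\sum_i\sum_{j<l}(E_{ij}x_l-E_{il}x_j)^2\in\Sigma.
\]
Hence $\sigma:=q-(1-b)|x|^2$ lies in $\Sigma$, because
\[
\sigma=(q_2-2|x|^2)+|x+Ex|^2+(b|x|^2-|Ex|^2).
\]

Let $\rho:=(1-|x|^2/R^2)^{2m}$, a square with $0\le\rho\le1$ on $\Omega$. We
have $b<1$ on a neighborhood of the origin, and $\rho\to0$ uniformly on the rest
of $\Omega$ as $m\to\infty$. So we may fix $m$ with $\rho b<1$ on $\Omega$.
Since $|x|^2$ divides $1-\rho$, there is a polynomial $r$ with
\[
q-\rho\sigma=(1-\rho)q+\rho(1-b)|x|^2=r|x|^2.
\]
On $\Omega\setminus\{0\}$, and so by continuity on $\Omega$,
\[
r\ge2(1-\rho)+\rho(1-b)\ge1-\rho b.
\]
Thus $r>0$ on $\Omega$, and Theorem~\ref{thm:put} gives $r=s_0+s_1g$ with
$s_0,s_1\in\Sigma$. Take $k:=\rho\sigma+|x|^2s_0$ and $s:=|x|^2s_1$.
\end{proof}

\section{Appendix B: Classical Results}
\begin{thm}[Weierstrass approximation with derivatives~\cite{treves}]
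\label{thm:weier}
If $v\in C^2(\R^n)$, there are polynomials $u_j$ such that $u_j-v$ and all its
partial derivatives of order at most two tend to zero uniformly on $\Omega$.
\end{thm}

\begin{thm}[Putinar's Positivstellensatz~\cite{putinar}]\label{thm:put}
Let $g_1,\dots,g_l\in\mathcal P$ with $g_1=R^2-|x|^2$. If $q\in\mathcal P$ is
strictly positive on $\{x\in\R^n:g_i(x)\ge0\text{ for all }i\}$, then
$q=s_0+\sum_{i=1}^l s_ig_i$ for some $s_0,\dots,s_l\in\Sigma$.
\end{thm}

\end{document}
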